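# Retracting Conclusions in the Logic of Minimal Belief and Negation as Failure

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many times a theory of propositional MBNF, Lifschitz's logic of minimal belief and negation as failure, can change its answer to a fixed query while objective facts are added to it. Let $n$ be the number of distinct modal atoms in the theory and the query. We prove that the worst case is $\Theta(2^n/\sqrt n)$ at modal depth one, $\Theta(3^n)$ at depth two, and $\Theta(4^n)$ from depth three on. Autoepistemic logic and the logic of minimal knowledge, which MBNF combines, each reach only $\Theta(2^n)$. For tree-shaped epistemic queries with $n$ nodes, posed to the facts alone, the worst case is $\Theta(n^{\log_g 2})$, where $g$ is the golden ratio. For each fixed theory and query, the maximum number of changes, if nonzero, is the exact level of non-entailment in the Boolean hierarchy. As a consequence, Gottlob's NP trees with $n$ nodes can be evaluated in polynomial time with $\log_g n+O(1)$ calls to an NP-oracle. This is optimal up to the additive constant, unless the polynomial hierarchy collapses.

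## 1. Introduction

An agent who reasons from her own ignorance may have to give up a conclusion when she learns a new fact. A further fact may restore the conclusion, and another may remove it again. Nonmonotonic modal logics were designed to allow such behavior. It is natural to ask how much of it they allow.

The logic MBNF (Lifschitz, 1994) is a good setting for this question, since it contains several of these logics. Rosati (1999) showed that it combines two of them. Its modality $B$ is that of the logic of minimal knowledge $\mathsf{S5}_G$ (Halpern & Moses, 1985), and its modality $not$ is the negative introspection of autoepistemic logic, AEL (Moore, 1985). He also proved that entailment in propositional MBNF is $\Pi^p_3$-complete, as it is in $\mathsf{S5}_G$ (Donini, Nardi, & Rosati, 1997). For flat theories it is $\Pi^p_2$-complete, as it is in AEL (Gottlob, 1992). In terms of the polynomial hierarchy, therefore, negation as failure adds nothing to minimal belief. His general algorithm examines *pairs* of partitions of the modal atoms, whereas single partitions suffice in the flat case.

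In this paper we fix a theory and a query, add objective facts one after another, and count the changes in the answer. We determine the worst case up to a constant factor for the five classes below. In the first four rows, $n$ is the number of distinct modal atoms in the theory and the query.

| Class | Changes of answer | NP-oracle calls |
|---|---|---|
| modal depth one | $\Theta(2^n/\sqrt n)$ | $n-\frac12\log_2 n$ |
| no $B$ under $not$; also AEL and $\mathsf{S5}_G$ | $\Theta(2^n)$ | $n$ |
| modal depth two | $\Theta(3^n)$ | $n\log_2 3$ |
| modal depth three, or unrestricted | $\Theta(4^n)$ | $2n$ |
| empty theory, tree query with $n$ nodes | $\Theta(n^{\log_g 2})$ | $\log_g n$ |

Here $g=(1+\sqrt5)/2$, so that $\log_g 2=1.4404\ldots$

The middle column is unconditional, and it orders the logics differently from the polynomial hierarchy. Minimal belief and negation as failure are equally unstable, while their combination squares the number of changes. One occurrence of $not$, with $B$ in its scope, is enough for this. In that case a constant fraction of all pairs of partitions can each cause a retraction.

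The last column gives, up to an additive constant, the number of oracle calls needed to decide entailment for subjective formulas. The algorithm runs in time $2^{O(n)}$ times a polynomial in the first four rows, and in polynomial time in the last. Optimality assumes that the polynomial hierarchy does not collapse.

The closest earlier work concerns the last row. Gottlob (1995) proved that a tree of $n$ dependent satisfiability problems can be evaluated with $O(\log n)$ oracle calls. Gharibian and Rudolph (2022) extended this bound to dependency graphs of bounded separator number. We determine the optimal coefficient of the logarithm for trees.

Counting changes along a chain goes back to Markov (1958). Turning such counts into bounds on oracle calls is the standard mind-change technique (Köbler, Schöning, & Wagner, 1987; Beigel, 1991; Hemaspaandra, Hempel, & Wechsung, 1998). Endriss, de Haan, and Szeider (2015) study the number of calls as a function of a parameter. Our contribution lies in the counts themselves, which to our knowledge have not been studied.

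Section 2 recalls MBNF and states the problem. Section 3 identifies the possible causes of a retraction. Section 4 proves the bounds on changes, and Section 5 derives their computational consequences. Section 6 concludes.

## 2. The Logic MBNF

Let $\mathcal L$ be the propositional language over a countably infinite alphabet, with $\mathsf{true}$, $\mathsf{false}$, $\neg,\wedge,\vee,\supset$ and the abbreviation $\equiv$. Its formulas are called *objective*. The language $\mathcal L_M$ adds the modalities $B$ and $not$.

A *modal atom* is a formula $B\alpha$ or $not\,\alpha$, and $MA(\sigma)$ is the set of modal atoms occurring in $\sigma$ at any level. The *depth* of a formula is its maximal nesting of modalities. An occurrence of a subformula is *strict* if it is outside all modalities. A formula is *subjective* if no propositional symbol has a strict occurrence in it, *flat* if it is subjective and has depth at most one, and *positive* if it does not contain $not$.

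A *world* is a propositional interpretation, and $Mod(\psi)$ is the set of worlds satisfying $\psi\in\mathcal L$. For a set of worlds $M$, we write $M\models\psi$ if $M\subseteq Mod(\psi)$.

Formulas are evaluated in structures $(I,M',M)$, where $I$ is a world and $M',M$ are non-empty sets of worlds. Propositional symbols are read in $I$, the connectives are classical, and

- $(I,M',M)\models B\alpha$ iff $(J,M',M)\models\alpha$ for all $J\in M'$;
- $(I,M',M)\models not\,\alpha$ iff $(J,M',M)\not\models\alpha$ for some $J\in M$.

We omit $I$ for subjective formulas.

**Definition 2.1** *A pair $(I,M)$ is an* MBNF model *of $\sigma$ if $(I,M,M)\models\sigma$ and there are no $J$ and $M'\supsetneq M$ with $(J,M',M)\models\sigma$. We write $\sigma\models_{\rm MBNF}\varphi$ if $(I,M,M)\models\varphi$ for every such model.*

An *instance* is a pair $(\sigma,\varphi)$ of formulas of $\mathcal L_M$, the theory and the query. Its modal atoms and its depth are those of $\sigma\wedge\varphi$. Learning an objective fact $\psi$ means adding $B\psi$ to the theory. Since facts accumulate, each stage is described by the conjunction of the facts learned so far.

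**Definition 2.2** *A* history *is a sequence $\psi_0,\dots,\psi_t$ of objective formulas, each implying its predecessor. The* answer *at stage $i$ is "yes" if $\sigma\wedge B\psi_i\models_{\rm MBNF}\varphi$, and "no" otherwise. The* alternation number *$alt(\sigma,\varphi)$ is the maximum, over all histories, of the number of steps at which the answer changes. A change from "yes" to "no" is a* retraction.

A history with $r$ retractions has at most $2r+1$ changes. An unsatisfiable fact leaves no models, and so gives the answer "yes".

**Example 2.3** Let $\sigma=(B\,bird\wedge not\,\neg flies)\supset B\,flies$ and $\varphi=B\,flies$. Along the history $\mathsf{true}$, $bird$, $bird\wedge\neg flies$, $\mathsf{false}$, the answers are no, yes, no, yes. Hence $alt(\sigma,\varphi)\ge3$. □

We call an instance *separated* if no $B$ occurs in the scope of $not$. The logic $\mathsf{S5}_G$ embeds into MBNF by $\alpha\mapsto B\alpha$. The logic AEL, with consistent expansions, embeds by $\alpha\mapsto B\tau(\alpha)$, where $\tau$ replaces $B$ with $\neg not$. Both embeddings preserve models (Rosati, 1999, Proposition 2.5 and Theorem 3.5), and both send a fact $\psi$ to $B\psi$. Applied to a theory and a query, each produces a separated instance with at most two additional modal atoms.

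## 3. Characterizing Retractions

We first adapt Rosati's description of MBNF models (1999, Theorems 4.7 and 4.15) so that its dependence on the facts is explicit.

Fix an instance $(\sigma,\varphi)$, let $X=MA(\sigma\wedge\varphi)$, and let $n=|X|$. We identify a partition of $X$ into true and false atoms with its set $P$ of true atoms. If $MA(\alpha)\subseteq X$, then $\alpha(P)$ is the objective formula obtained by replacing the strict occurrences of modal atoms in $\alpha$ with their values under $P$. For a set of worlds $W$, let

$$ob(P)=\bigwedge_{B\alpha\in P}\alpha(P),\qquad W_P=W\cap Mod(ob(P)).$$

A pair $(M',M)$ *induces* $P$ if $P$ is the set of atoms of $X$ that it satisfies.

**Lemma 3.1** *A pair $(M',M)$ of non-empty sets induces $P$ iff*

1. *for each $B\alpha\in X$, $B\alpha\in P$ iff $M'\models\alpha(P)$;*
2. *for each $not\,\alpha\in X$, $not\,\alpha\in P$ iff $M\not\models\alpha(P)$.*

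*In that case, $(J,M',M)\models\alpha$ iff $J\models\alpha(P)$, whenever $MA(\alpha)\subseteq X$.*

*Proof.* If $P$ agrees with the induced partition on $MA(\alpha)$, then $(J,M',M)\models\alpha$ iff $J\models\alpha(P)$. So condition 1 or 2 says precisely that $P$ also agrees with it on $B\alpha$ or $not\,\alpha$. The claim follows by induction on depth. □

**Definition 3.2** *Let $W$ be a set of worlds. A partition $P$ is* viable *in $W$ if $W_P\ne\emptyset$ and $W_P\not\models\alpha(P)$ for every $B\alpha\in X\setminus P$. It is* coherent *in $W$ if, in addition, condition 2 of Lemma 3.1 holds with $M=W_P$. A partition $Q$* defeats *$P$ in $W$ if*

- *(d1) $Q\neq P$ and $\sigma(Q)$ is satisfiable;*
- *(d2) $Q$ is viable in $W$;*
- *(d3) $W_P\subseteq W_Q$;*
- *(d4) for each $not\,\alpha\in X$, $not\,\alpha\in Q$ iff $W_P\not\models\alpha(Q)$.*

*A* witness *in $W$ is a coherent, undefeated $P$ such that $\sigma(P)\wedge\neg\varphi(P)$ is satisfiable.*

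By Lemma 3.1, $P$ is coherent iff $W_P\neq\emptyset$ and $(W_P,W_P)$ induces $P$. For such a $P$, conditions (d2) and (d4) say that $(W_Q,W_P)$ induces $Q$.

**Proposition 3.3** *Let $W=Mod(\psi)$. Then $\sigma\wedge B\psi\not\models_{\rm MBNF}\varphi$ iff there is a witness in $W$.*

*Proof.* We use the following consequence of Lemma 3.1:

(∗) If $M'\subseteq W$ and $(M',M)$ induces $Q$, then $M'\subseteq W_Q$ and $(W_Q,M)$ induces $Q$.

Indeed, condition 1 gives $M'\models ob(Q)$. The worlds of $M'$ that refute the false $B$-atoms therefore remain in $W_Q$. Condition 2 does not mention $M'$.

*Only-if part.* Let $(I,M)$ be a model of $\sigma\wedge B\psi$ that falsifies $\varphi$, and let $(M,M)$ induce $P$. Then $I\models\sigma(P)\wedge\neg\varphi(P)$. By (∗), $M\subseteq W_P$ and $(I,W_P,M)\models\sigma\wedge B\psi$. So $M=W_P$, and $P$ is coherent.

Suppose that $Q$ defeats $P$. Since $(W_Q,W_P)$ induces $Q\ne P$, we have $W_Q\supsetneq W_P$. Any $J\models\sigma(Q)$ gives $(J,W_Q,M)\models\sigma\wedge B\psi$, contradicting Definition 2.1.

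*If part.* Let $P$ be a witness and let $I\models\sigma(P)\wedge\neg\varphi(P)$. Then $(I,W_P,W_P)$ satisfies $\sigma\wedge B\psi\wedge\neg\varphi$. Suppose that $(J,M',W_P)\models\sigma\wedge B\psi$ with $M'\supsetneq W_P$, and let $(M',W_P)$ induce $Q$. By (∗), $W_Q\supsetneq W_P$ and $(W_Q,W_P)$ induces $Q$. Since $J\models\sigma(Q)$, $Q$ defeats $P$, a contradiction. Hence $(I,W_P)$ is a model. □

The conditions of Definition 3.2 depend on $W$ only through whether $W$ contains a model of the formulas

$$ob(P),\qquad ob(P)\wedge\neg ob(Q),\qquad ob(P)\wedge\neg\alpha(Q),$$

where $\alpha$ is the argument of an atom of $X$. We call these formulas the *tests*. There are at most $(n+2)4^n$ of them, and they use only the symbols of $\sigma$ and $\varphi$.

Along a history $W$ decreases, so each test has a model in $W$ during an initial segment of the stages. Consequently, viability of $Q$ holds on an initial segment. Coherence of $P$, and defeat of $P$ by a given $Q$, are conjunctions of conditions that hold on initial or final segments. Each of them therefore holds on an *interval* of stages.

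**Lemma 3.4** *Suppose that a retraction occurs in a step from $W$ to $W'\subseteq W$. Then one of the following events occurs in that step:*

- *(E1) some $P$ is coherent in $W'$ but not in $W$;*
- *(E2) some $Q$ is viable in $W$ but not in $W'$;*
- *(E3) there are $P$, $Q$ and $not\,\alpha\in X$ such that $P$ is coherent in both $W$ and $W'$, $Q$ defeats $P$ in $W$ but not in $W'$, $W_P\not\models\alpha(Q)$, and $W'_P\models\alpha(Q)$.*

*Moreover, in (E3) the formulas $\alpha(P)$ and $\alpha(Q)$ are different.*

*Proof.* Take a witness $P$ in $W'$. It is not a witness in $W$. If it is not coherent in $W$, then (E1) occurs. Otherwise some $Q$ defeats it in $W$ but not in $W'$. Conditions (d1) and (d3) persist when $W$ decreases, so (d2) or (d4) fails in $W'$. The first case is (E2). In the second, some statement $W_P\models\alpha(Q)$ changes its value, necessarily from false to true, which is (E3).

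Finally, coherence in both sets gives $W_P\models\alpha(P)$ iff $not\,\alpha\notin P$ iff $W'_P\models\alpha(P)$. Hence $\alpha(P)\ne\alpha(Q)$. □

## 4. Counting Alternations

We treat nested theories first, then flat theories, and finally queries to the facts alone. In the lower bounds, a *cell* is the set of worlds satisfying a conjunction of literals. To *delete* a cell is to learn the clause that excludes it.

### 4.1 Nested Theories

**Theorem 4.1** *For an instance with $n$ modal atoms, the number of retractions in any history is at most*

1. *$2^{n+1}$, if the instance is separated;*
2. *$2^{n+1}+3^n$, if its depth is at most two;*
3. *$2^{n+1}+4^n$, in all cases.*

*Proof.* Each $P$ becomes coherent at most once, and each $Q$ loses viability at most once. So (E1) and (E2) account for at most $2^{n+1}$ steps, and it remains to count (E3). A given $Q$ ceases to defeat a given $P$ at most once, which proves item 3.

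In (E3), $P$ is induced by $(W_P,W_P)$ and $Q$ by $(W_Q,W_P)$. In a separated instance, the value of a $not$-atom depends only on the second component. Thus $P$ and $Q$ contain the same $not$-atoms. These are the only modal atoms that can occur in $\alpha$, so $\alpha(P)=\alpha(Q)$. Hence (E3) is impossible, which proves item 1.

Now let the depth be at most two. Let $X_1$ be the set of atoms of depth one, and put $n_1=|X_1|$ and $n_2=n-n_1$. In (E3), the inclusion $W_P\subseteq W_Q$ gives $Q\cap X_1\subseteq P\cap X_1$. The atom $not\,\alpha$ has depth two, because $\alpha(P)\ne\alpha(Q)$. Moreover, $\alpha(Q)$ depends only on $Q\cap X_1$. The statement $W_P\models\alpha(Q)$ becomes true at most once, so each triple $(P,\,Q\cap X_1,\,not\,\alpha)$ accounts for at most one step. There are at most $3^{n_1}2^{n_2}n_2\le3^n$ such triples, which proves item 2. □

Either modality attains the first bound on its own, up to a constant factor.

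**Theorem 4.2** *Let $k\geq1$, and let $\sigma$ be one of*

$$B\bigwedge_{i=1}^k(p_i\supset Bp_i),\qquad B\bigwedge_{i=1}^k(p_i\equiv\neg not\,p_i),$$

*which are the images of an $\mathsf{S5}_G$ theory and of an AEL theory. Then $(\sigma,\neg Bs)$ is separated, has $k+2$ modal atoms, and has alternation number at least $2^{k+1}$.*

*Proof.* Divide $W$ into *blocks* according to the values of $p_1,\dots,p_k$. For both formulas, and for $\emptyset\ne M\subseteq M'\subseteq W$, we have $(M',M)\models\sigma$ iff $M'$ lies within one block. The models are therefore given by the non-empty blocks. The answer is "no" iff some non-empty block satisfies $s$.

Start from the fact $\mathsf{true}$. For each block in turn, delete first its worlds that falsify $s$, and then its remaining worlds. Every deletion changes the answer. □

For the other two bounds, we let one belief set be defeated and reinstated by many larger sets in succession. The same modal atoms name the small set at one moment and the large set at another. A $B$ in the scope of $not$ then lets the large set put a question of its own to the small one.

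**Theorem 4.3** *For each $k\ge1$ there are subjective formulas $\sigma_2$ and $\sigma_3$, of depth two and three, such that*

$$alt(\sigma_2,\neg Bs)\ge2(3^k-2^k),\qquad alt(\sigma_3,\neg Bs)\ge2(4^k-2^k).$$

*Each instance has $k+3$ modal atoms and a single occurrence of $not$.*

*Proof.* We use symbols $s$, $c$, and $p_i,q_i$ for $1\le i\le k$. Let

$$\beta_i=Bp_i\ \text{ for }\sigma_2,\qquad \beta_i=B\big(p_i\vee(s\wedge\neg Bs)\big)\ \text{ for }\sigma_3.$$

Put $E=s\wedge\bigwedge_i(q_i\equiv\beta_i)$. In both cases the theory is

$$\sigma=B\Big(\big(Bs\supset\textstyle\bigwedge_i(p_i\supset\beta_i)\big)\wedge\big((\neg Bs\wedge E)\supset c\big)\Big)\ \wedge\ (Bs\vee not\,\neg E).$$

Its modal atoms are $Bs$, the $\beta_i$, the first conjunct, and $not\,\neg E$.

For $x,y\in\{0,1\}^k$ and $e\in\{0,1\}$, let $[x,y,e]$ be the cell in which $s$ is true, $\vec p=x$, $\vec q=y$ and $c=e$. Only cells of this form will be deleted. Let $U_x$ be the union of the remaining cells with first component $x$.

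Put $Y_x=\{y:y\le x\text{ coordinatewise}\}$ for $\sigma_2$, and $Y_x=\{0,1\}^k$ for $\sigma_3$. Say that $y\in Y_x$ *covers* $x$ if $[x,y,0]$ has been deleted and $[x,y,1]$ has not. We claim that the answer is "no" iff some $x$ with $U_x\neq\emptyset$ is uncovered.

A model $(I,M)$ falsifies the query iff $M\models s$. If $M'\models s$, then $\beta_i$ holds in $M'$ iff $M'\models p_i$. In that case, $(M',M)\models\sigma$ iff all worlds of $M'$ agree on $\vec p$. So the only candidates for $M$ are the non-empty sets $U_x$. Such a set fails to give a model iff $(M',U_x)\models\sigma$ for some $M'$ with $U_x\subseteq M'\subseteq W$ and $M'\not\models s$.

Consider any $M'$ with $U_x\subseteq M'\subseteq W$ and $M'\not\models s$, and let $y$ be the vector of values of the $\beta_i$ in $M'$. Then $y\in Y_x$; for $\sigma_2$ this follows from $\emptyset\ne U_x\subseteq M'$. Now $(M',U_x)\models\sigma$ says two things:

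- $M'$ meets no cell of the form $[x',y,0]$;
- $U_x$ contains a world with $\vec q=y$.

Together they imply that $y$ covers $x$.

Conversely, suppose that $y$ covers $x$. Obtain $M'$ by adding to $U_x$ one world with $s$ false and $\vec p=y$. The vector of values of the $\beta_i$ in $M'$ is $y$. For $\sigma_2$ this holds because $y\le x$, and for $\sigma_3$ because $\beta_i$ now means $B(p_i\vee s)$. Both conditions above hold, so $U_x$ does not give a model. This proves the claim.

List each $Y_x$ as $y_1,\dots,y_h$, where $h=|Y_x|$. Let the initial fact exclude $[x,y_1,0]$ for every $x$, so that every $x$ is covered. Then, for each $x$ in turn, delete

$$[x,y_1,1],\ [x,y_2,0],\ [x,y_2,1],\ \dots,\ [x,y_h,0],\ [x,y_h,1].$$

The first $2(h-1)$ deletions alternately uncover and cover $x$, while $U_x$ stays non-empty. The last one empties $U_x$. Meanwhile, every other $x'$ is covered or has $U_{x'}=\emptyset$. The answer thus changes $2\sum_x(|Y_x|-1)$ times, and $\sum_x|Y_x|$ equals $3^k$ or $4^k$, respectively. □

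Theorems 4.1–4.3 establish the orders $2^n$, $3^n$ and $4^n$.

**Remark.** A translation of instances that preserves the answers for all facts over the original symbols cannot decrease the alternation number. Any such translation of MBNF into AEL or $\mathsf{S5}_G$ must therefore turn $n$ modal atoms into at least $2n-O(1)$ in the worst case. This holds even if new symbols, unbounded formula length and unbounded translation time are allowed. □

### 4.2 Flat Theories

Instances of depth one are separated, so Theorem 4.1 gives $O(2^n)$. Minimality of belief saves a further factor of $\sqrt n$. We use the following bound of Kleitman (1976), who proved a sharper version in the complementary form for unions. We include the standard chain argument.

**Lemma 4.4** *Let $\mathcal F$ be a family of subsets of a set of size $b\geq1$, with no three distinct members $S,S_1,S_2$ such that $S=S_1\cap S_2$. Then $|\mathcal F|=O(2^b/\sqrt b)$.*

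*Proof.* Split the ground set into parts of sizes $b_1=\lfloor b/2\rfloor$ and $b_2=\lceil b/2\rceil$. By the theorems of Sperner and Dilworth, the subsets of part $j$ can be partitioned into $w_j=\binom{b_j}{\lfloor b_j/2\rfloor}$ chains.

Consider the grid formed by a chain $C_1$ of the first part and a chain $C_2$ of the second. Each member of $\mathcal F$ in this grid is the largest member in its row or in its column, since otherwise it is the intersection of two others. So the grid contains at most $|C_1|+|C_2|$ members. Summing over the grids gives $2^{b_1}w_2+2^{b_2}w_1=O(2^b/\sqrt b)$. □

**Theorem 4.5** *The largest alternation number of an instance of depth one with at most $n$ modal atoms is $\Theta(2^n/\sqrt n)$. The lower bound holds for flat positive theories and the query $\neg Bs$.*

*Proof. Upper bound.* Fix a history, and let $\mathcal F$ be the family of partitions that are witnesses at some stage. All arguments of modal atoms are objective, so they do not depend on the partition.

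We first show that the stages at which $P$ is a witness form an interval. Suppose that $P$ is a witness at stage $i$, and is coherent but defeated by $Q$ at a later stage. Then $Q\subseteq P$, and the two partitions have the same $not$-atoms. At stage $i$:

- (d2) holds because viability holds on an initial segment;
- (d3) holds because $ob(P)$ implies $ob(Q)$;
- (d4) holds because $P$ is coherent.

So $Q$ already defeats $P$ at stage $i$, a contradiction. Since coherence holds on an interval, the claim follows. Each retraction therefore produces a witness not seen before, and there are at most $|\mathcal F|$ retractions.

Let $b$ be the number of $B$-atoms. Write a partition as $S\cup T$, where $S$ consists of its $B$-atoms and $T$ of its $not$-atoms.

Suppose that $b<n/2$. The set $W_P$ depends only on $S$ and the stage. Coherence forces $T=\{not\,\alpha\in X:W_P\not\models\alpha\}$, and for fixed $S$ this set decreases along the history. Hence $|\mathcal F|\le(n+1)2^{n/2}$.

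Suppose that $b\ge n/2$, and fix $T$. We show that $\{S:S\cup T\in\mathcal F\}$ satisfies the hypothesis of Lemma 4.4. Otherwise there are distinct $P_1,P_2,Q\in\mathcal F$ with $not$-part $T$ and $Q=P_1\cap P_2$. Take the first stage at which $P_1$ or $P_2$ is a witness, say $P_1$. Both are viable at that stage.

We have $W_Q\supseteq W_{P_1}\cup W_{P_2}$, and every $B$-atom outside $Q$ is outside $P_1$ or $P_2$. So $Q$ is viable as well. The formula $\sigma(Q)$ is satisfiable because $Q\in\mathcal F$, and (d4) follows from the coherence of $P_1$. Thus $Q$ defeats $P_1$, a contradiction. Summing over $T$ gives $|\mathcal F|\le2^{n-b}\cdot O(2^b/\sqrt b)=O(2^n/\sqrt n)$.

*Lower bound.* Let $k=n-1$. Let $\sigma$ state that exactly $\lfloor k/2\rfloor$ of $Bp_1,\dots,Bp_k$ hold, and let the initial fact state that exactly $\lfloor k/2\rfloor$ of $p_1,\dots,p_k$ hold. A non-empty subset of $W$ satisfies $\sigma$ iff it lies within one block. The deletions in the proof of Theorem 4.2 then give $2\binom{k}{\lfloor k/2\rfloor}$ changes. □

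### 4.3 Epistemic Queries

Now let $\sigma=\mathsf{true}$. For satisfiable $\psi$, the models of $B\psi$ are the pairs $(I,Mod(\psi))$. This is the setting of epistemic queries to a database (Reiter, 1992). We consider queries whose modal atoms are arranged in a forest.

**Definition 4.6** *Let $\gamma_1,\dots,\gamma_d$, with $d\ge0$, be $B$-trees of sizes $n_1,\dots,n_d$. A propositional combination $\alpha$ of propositional symbols and $\gamma_1,\dots,\gamma_d$ is a* tree query *of size $\sum_i n_i$. The formula $B\alpha$ is a* $B$-tree *of size $1+\sum_i n_i$, with children $\gamma_1,\dots,\gamma_d$.*

A child is counted once, however often its parent mentions it. In particular, a positive formula written with $n$ occurrences of $B$ and arbitrary Boolean connectives, including $\equiv$, is a tree query of size $n$.

Put $\lambda=\log_2 g$. Then $0<\lambda<1$, and

$$2^\lambda=g,\qquad g-g^{-1}=1,\qquad\sum_{i\ge1}g^{-i}=g.$$

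The golden ratio enters through the following inequality.

**Lemma 4.7** *Let $x_1\ge x_2\ge\dots$ be positive reals with finite sum $C$. Let $D>0$ satisfy $\sum_{i>j}x_i\ge D/2^j$ for all $j\ge0$. Then $(C+D)^\lambda\le\sum_i x_i^\lambda$.*

*Proof.* We may assume that the right-hand side is finite. The case $j=0$ gives $C\ge D$. Let $y_1=C-D/2$, and let $y_i=D/2^i$ for $i\ge2$. Then $\sum_{i>j}y_i\le\sum_{i>j}x_i$ for every $j\ge0$.

The numbers $\mu_0=0$ and $\mu_i=x_i^{\lambda-1}$ are nondecreasing. Rearranging nonnegative terms gives

$$\sum_i\mu_iy_i=\sum_{j\ge0}(\mu_{j+1}-\mu_j)\sum_{i>j}y_i\ \le\ \sum_{j\ge0}(\mu_{j+1}-\mu_j)\sum_{i>j}x_i=\sum_i\mu_ix_i .$$

By concavity, $y_i^\lambda\le x_i^\lambda+\lambda\mu_i(y_i-x_i)$. Summing over $i$, we obtain

$$\sum_ix_i^\lambda\ \ge\ \sum_iy_i^\lambda=(C-D/2)^\lambda+D^\lambda\sum_{i\ge2}g^{-i}=(C-D/2)^\lambda+D^\lambda .$$

The function $u\mapsto(u+D)^\lambda-(u-D/2)^\lambda$ is nonincreasing for $u\ge D$. Its value at $D$ is $(g-g^{-1})D^\lambda=D^\lambda$. Evaluating it at $C$ completes the proof. □

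**Theorem 4.8** *Every tree query $\varphi$ of size $n\ge1$ satisfies $alt(\mathsf{true},\varphi)\le2n^{\log_g2}$.*

*Proof.* Consider the stages of a history at which the facts are satisfiable. For a $B$-tree $\gamma$, let $c(\gamma)$ be the number of changes of its truth value over these stages. We prove by induction that

$$(c(\gamma)+1)^\lambda\le g\cdot size(\gamma).\tag{1}$$

Call the vector of values of the children of $\gamma$ its *address*, and let $D$ be the number of distinct addresses that occur. Let $c_1\ge\dots\ge c_d\ge1$ be the numbers of changes of those children that change at all.

At a fixed address, $\gamma$ asserts that $W$ satisfies a fixed objective formula. This can only change from false to true. So there are at most $D$ steps in which $\gamma$ changes while its address does not, and

$$c(\gamma)\le c_1+\dots+c_d+D.$$

For $0\le j\le d$, the changes of the children $j+1,\dots,d$ cut the history into at most $1+\sum_{i>j}c_i$ segments. At most $2^j$ addresses occur in each segment. Hence

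$$D\le2^j\Big(1+\sum_{i>j}c_i\Big).\tag{2}$$

Apply Lemma 4.7 to the sequence $c_1,\dots,c_d,\frac12,\frac14,\dots$, whose sum is $C=1+\sum_ic_i$. For $j\le d$, its hypothesis is (2). For $j>d$, the tail sum is $2^{d-j}$, and (2) with $j=d$ gives $D\le2^d$. Using the induction hypothesis,

$$(c(\gamma)+1)^\lambda\le(C+D)^\lambda\le\sum_{i\le d}c_i^\lambda+g\le g\,(size(\gamma)-1)+g.$$

This proves (1), including the base case of a tree without children.

Equivalently, $c(\gamma)+1\le2\,size(\gamma)^{1/\lambda}$. The answer to $\varphi$ changes only when one of its top-level $B$-trees $\gamma_i$ changes, or when the facts become unsatisfiable. The number of changes is therefore at most

$$1+\sum_ic(\gamma_i)\le\sum_i2n_i^{1/\lambda}\le2n^{1/\lambda},$$

and $1/\lambda=\log_g2$. □

To match this bound, we make the address of every node follow a Gray code.

**Theorem 4.9** *For each $n\ge1$ there is a $B$-tree $\gamma$ of size at most $n$ with $alt(\mathsf{true},\gamma)\ge(n^{\log_g2}-1)/3$.*

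*Proof.* Let $T_1$ and $T_2$ be single nodes. For $k\ge3$, let $T_k$ consist of a root above disjoint copies of $T_1,\dots,T_{k-2}$. Since $F_k=1+\sum_{i\le k-2}F_i$, the size of $T_k$ is the Fibonacci number $F_k$. Put

$$m_k=\Big\lfloor\frac{2^{k+1}}3\Big\rfloor=\frac{2^{k+2}-3-(-1)^k}6,\qquad J_k=\frac{2^k-(-1)^k}3 .$$

Direct calculation gives $J_k=m_k-m_{k-1}$ for $k\geq1$, and $J_k=2m_{k-2}+1$ for $k\ge2$.

We use a symbol $z_v$ for each node $v$, and further symbols $a_1,a_2,\dots$ For a node $v$ with children $v_1,\dots,v_d$, define

$$\gamma_v=B\neg\Big(z_v\wedge\bigwedge_{i=1}^d(a_i\equiv\gamma_{v_i})\Big).$$

The initial fact states that at most one $z_v$ is true. For $u\in\{0,1\}^d$, let $[v,u]$ be the cell in which $z_v$ is true and $(a_1,\dots,a_d)=u$. Within the initial set of worlds, these cells are non-empty and pairwise disjoint. Worlds in which every $z_v$ is false will never be deleted, so the facts remain satisfiable.

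Thus $\gamma_v$ is true iff $[v,u]$ has been deleted, where $u$ is the current address of $v$. In particular, its value depends only on deletions within the subtree of $v$.

We claim that, if $v$ is the root of a copy of $T_k$, there is a sequence of $J_k$ deletions within its subtree, each of which changes $\gamma_v$. For $k\le2$, delete the only cell of $v$. For $k\ge3$, put $d=k-2$, and first delete the cell of the current address of $v$. Then, for $t=1,\dots,m_d$, proceed as follows, where $2^{\nu(t)}$ is the largest power of two dividing $t$:

1. perform the next deletion in the sequence of the child $v_i$, where $i=d-\nu(t)$;
2. delete the cell of the new address of $v$.

Since $m_d<2^d$, we always have $i\ge1$. The child $v_i$ is called

$$\lfloor m_d/2^{d-i}\rfloor-\lfloor m_d/2^{d-i+1}\rfloor=m_i-m_{i-1}=J_i$$

times, which is exactly the length of its sequence. Each call flips the $i$-th bit of the address and no other bit.

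In any non-empty interval of positive integers, exactly one element maximizes $\nu$. Over that interval the corresponding bit is flipped exactly once, so no address is visited twice. Therefore step 1 always makes $\gamma_v$ false, and step 2 makes it true. There are $2m_d+1=J_k$ changes, as claimed.

Finally, choose $k$ with $F_k\le n<F_{k+1}$. Since $F_{k+1}\le g^k$, we have $n^{\log_g2}<2^k\le3J_k+1$. □

## 5. Complexity Results

We recall the Boolean hierarchy over NP (Cai et al., 1988). For $r\ge1$, a language is in $\mathrm{BH}_r$ if there are NP languages $L_1\supseteq\dots\supseteq L_r$ such that it consists of the strings belonging to an odd number of them. We use two known facts:

- a language decidable in polynomial time with $q$ calls to an NP-oracle is in $\mathrm{BH}_{2^q}$ (Köbler et al., 1987; Beigel, 1991);
- if some $\mathrm{BH}_r$ is closed under complement, then the polynomial hierarchy collapses (Kadin, 1988).

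Figure 1 applies the mind-change technique to MBNF. Let $V$ be a set of valuations of the symbols of $\sigma$, $\varphi$ and $\psi$. We put $f(V)=1$ if the answer for a fact defining $V$ is "no", and $f(V)=0$ otherwise. Thus $f(\emptyset)=0$.

Call $K$ a *support bound* if every such set $W$ has a subset $W^*$ of size at most $K$ with $f(V)=f(W)$ whenever $W^*\subseteq V\subseteq W$. By Proposition 3.3, $(n+2)4^n$ is a support bound: for each test that has a model in $W$, keep one such model.

---

**Algorithm** Alt-Not-Entails$(\sigma,\varphi,\psi)$
**Input:** instance $(\sigma,\varphi)$, fact $\psi$, integer $R\ge alt(\sigma,\varphi)$, support bound $K$;
**Output:** true if $\sigma\wedge B\psi\not\models_{\rm MBNF}\varphi$, false otherwise.
**begin**
find by binary search the largest $j\in\{0,\dots,R\}$ **such that**
  $(H_j)$ there are sets $\emptyset=V_0\subseteq\dots\subseteq V_j$ of valuations satisfying $\psi$,
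  with $|V_i|\le iK$ and $f(V_i)=i\bmod2$ for all $i\le j$;
**if** $j$ is odd **then return** true **else return** false
**end**

---

Figure 1: Algorithm Alt-Not-Entails.

**Lemma 5.1** *The algorithm is correct, and it evaluates at most $\lceil\log_2(R+1)\rceil$ conditions $H_j$.*

*Proof.* Condition $H_0$ holds, and $H_{j+1}$ implies $H_j$, so binary search applies. Read backwards, a chain for $H_j$ is a history with $j$ changes. Hence $H_{R+1}$ fails.

Let $W$ be the set of valuations satisfying $\psi$, and let $j$ be the value found. If $f(W)\ne j\bmod2$, then $V_{j+1}=V_j\cup W^*$ establishes $H_{j+1}$, a contradiction. □

**Theorem 5.2** *Fix an instance $(\sigma,\varphi)$ with $r=alt(\sigma,\varphi)\ge1$. The problem of deciding, given $\psi\in\mathcal L$, whether $\sigma\wedge B\psi\not\models_{\rm MBNF}\varphi$ is $\mathrm{BH}_r$-complete. It can be solved in polynomial time with $\lceil\log_2(r+1)\rceil$ calls to an NP-oracle, and not with fewer unless the polynomial hierarchy collapses.*

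*Proof.* Let $A$ be the finite set of symbols of the instance. By Proposition 3.3, $f(V)$ depends only on the set of restrictions to $A$ of the members of $V$. So $f$ can be read from a fixed table, and each $H_j$ is an NP property of $\psi$. Lemma 5.1 with $R=r$ gives membership in $\mathrm{BH}_r$ and the upper bound on calls.

For hardness, take a history with $r$ changes and append $\mathsf{false}$. Reverse it, restrict the worlds to $A$, and keep the first set from each run of equal answers. This gives sets $\emptyset=V_0\subseteq\dots\subseteq V_r$ of valuations of $A$ with $f(V_i)=i\bmod2$. Let $\theta_i$ be a formula over $A$ defining $V_i$.

Given NP languages $L_1\supseteq\dots\supseteq L_r$ and a string $w$, compute formulas $\chi_i$ over symbols outside $A$ such that $\chi_i$ is satisfiable iff $w\in L_i$. Put $\psi=\bigvee_{i=1}^r(\theta_i\wedge\chi_i)$. The restrictions to $A$ of the models of $\psi$ form the set $V_j$, where $j$ is the number of languages containing $w$. So non-entailment holds iff $j$ is odd.

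Finally, suppose that $q<\lceil\log_2(r+1)\rceil$ calls suffice, so that $2^q\le r$. The complement of the problem is also decidable with $q$ calls, and hence lies in $\mathrm{BH}_r$. By completeness, $\mathrm{BH}_r$ is closed under complement. □

We now let the theory and the query be part of the input. Tree queries are given as labeled forests.

**Theorem 5.3** *For subjective $\sigma$ and $\varphi$ with at most $n$ modal atoms, $\sigma\wedge B\psi\models_{\rm MBNF}\varphi$ can be decided in time $2^{O(n)}$ times a polynomial in the input length, with the following numbers of calls to an NP-oracle:*

1. *$n-\frac12\log_2n+O(1)$ at depth one;*
2. *$n+O(1)$ for separated instances;*
3. *$n\log_23+O(1)$ at depth two;*
4. *$2n+O(1)$ in general.*

*For $\sigma=\mathsf{true}$ and subjective tree queries of size at most $n$, polynomial time and $\log_gn+3$ calls suffice. Unless the polynomial hierarchy collapses, all five bounds are optimal up to an additive constant among algorithms that run in polynomial time for each fixed $n$.*

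*Proof.* For subjective formulas, $\sigma(P)$ and $\varphi(P)$ contain no propositional symbols. Proposition 3.3 then computes $f$ on an explicit list of valuations in time $2^{O(n)}$ times a polynomial. Take $R$ from Theorem 4.1 or 4.5, and let $K=(n+2)4^n$. Each $H_j$ reduces to one satisfiability problem within the stated time, and Lemma 5.1 applies.

For a tree query, $f$ is computed from the leaves upwards in polynomial time. Moreover, $K=n+1$ is a support bound. If $W\ne\emptyset$, keep one of its members and, for each false node, one member refuting that node. By induction from the leaves, every set between this subset and $W$ gives all nodes the same values. With $R=\lfloor2n^{\log_g2}\rfloor$, each $H_j$ is an NP property of the input, and $\lceil\log_2(R+1)\rceil\le\log_gn+3$.

For optimality, apply Theorem 5.2 to the instances of Theorems 4.2, 4.3, 4.5 and 4.9, all of which are subjective. □

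The last case can be stated without modal logic. An *NP tree* (Gottlob, 1995) is a rooted tree in which each node $v$ carries a propositional formula $\theta_v$. This formula has private variables and one linking variable for each child. A node is true iff its formula is satisfiable once the linking variables receive the values of the children. The problem is to compute the value of the root.

**Corollary 5.4** *NP trees with at most $n$ nodes can be evaluated in polynomial time with at most $\log_gn+3$ calls to an NP-oracle. If, for even one $n$, they can be evaluated in polynomial time with fewer than $\log_gn-2$ calls, then the polynomial hierarchy collapses.*

*Proof.* Translate each node $v$ into $\neg B\neg\theta_v$, with the translations of its children in place of the linking variables. This gives a subjective tree query of size at most $n$. Its answer for $\psi=\mathsf{true}$ is the value of the root, so Theorem 5.3 gives the upper bound.

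Conversely, take the $B$-tree $\gamma$ of Theorem 4.9 and a fact $\psi$. Label each node $B\alpha$ with $\psi\wedge\neg\alpha$, replacing its children with negated linking variables and renaming the other variables apart. The root of this NP tree is true iff $B\psi\not\models_{\rm MBNF}\gamma$. By Theorem 5.2, unless the hierarchy collapses, at least $\log_2\big((n^{\log_g2}+2)/3\big)>\log_gn-2$ calls are needed. □

## 6. Conclusions

We have measured the nonmonotonicity of propositional MBNF by the number of times an answer can change as objective facts accumulate. The main results are the following:

- with $n$ modal atoms, the worst case has order $2^n/\sqrt n$, $3^n$ and $4^n$ at depths one, two and three, and deeper nesting does not increase the order;
- AEL and $\mathsf{S5}_G$ both have order $2^n$, and MBNF exceeds this order only when $B$ occurs in the scope of $not$;
- tree queries of size $n$ to the facts alone have order $n^{\log_g2}$;
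- these counts determine the number of NP-oracle calls needed for subjective formulas and for NP trees, up to an additive constant, unless the polynomial hierarchy collapses.

We have not determined the leading constants in the alternation bounds. It would also be interesting to know the exact exponent that replaces $\log_g2$ for queries whose dependency graph has a given treewidth.
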